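# Uniformly Best-Effort Policies for Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (RMDP) can have many policies with the optimal worst-case return. Abate, Badings, De Giacomo and Fabiano proposed to select one that is also undominated over the uncertainty set, called an *optimal robust best-effort* (ORBE) policy, and gave a criterion for computing it. We show that this criterion can accept a strictly dominated policy, and we replace it by an algorithm with a stronger guarantee. For every compact convex $s$-rectangular uncertainty set, the algorithm returns one stationary policy that is ORBE for all initial distributions at once. Given the optimal robust value, it solves at most $|S|$ MDPs with known transitions and polynomially many single-state convex programs. Under $(s,a)$-rectangularity, the policy is deterministic and is undominated even among history-dependent policies. For $(s,a)$-rectangular rational polytopes, it is found in deterministic polynomial time. Convexity is essential: with just two possible transition functions, a uniform solution may not exist, and finding any best-effort policy is NP-hard.

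## 1 Introduction

A *Markov decision process* (MDP) describes an agent whose actions have random outcomes with known probabilities (Puterman 1994). When these probabilities are estimated, a policy that is optimal for the estimate can do badly in the true system.

**Robust MDPs.** An RMDP specifies a set of candidate transition functions and judges a policy by its lowest expected return over that set (Iyengar 2005; Nilim and El Ghaoui 2005). If the set is a product over the states, dynamic programming yields an optimal robust policy (Wiesemann, Kuhn, and Rustem 2013).

**Best-effort policies.** The worst case does not distinguish a policy that profits from favorable dynamics from one that wastes them. Abate et al. (2026) therefore ask for an optimal robust policy that no other policy strictly dominates. They show that such an ORBE policy exists for a given initial distribution. Their main theorem, on which their algorithm rests, selects a policy by comparing values and derivatives at two transition functions.

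**The difficulty of excluding dominance.** Dominance concerns the whole uncertainty set, and two policies can pass the same tests at two points while one is better elsewhere. Direct comparison is also unattractive, since bounding the largest difference between the returns of two given policies is coNP-hard (Engelen et al. 2026). Finally, a competitor may take risks in states that the worst case never reaches and remain optimal robust. It is thus not enough to compare the actions that robust value iteration retains.

We address these obstacles by first constructing a curve of value functions and then recovering transition functions that realize it.

**Contributions.**

- We give a six-state interval MDP on which the criterion of Abate et al. accepts strictly dominated policies (Sect. 3).
- Our main result, Theorem 2, computes an ORBE policy for every compact convex $s$-rectangular RMDP. The same policy works for every initial distribution, which also strengthens the known existence result for these models (Sects. 4 and 5).
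- Under $(s,a)$-rectangularity, we obtain a deterministic policy that no history-dependent policy strictly dominates. For polytopes, the running time is polynomial (Theorem 3).
- We show that the first guarantee fails without convexity, and the second without $(s,a)$-rectangularity (Sect. 6).

Earlier work and the origins of our tools are discussed in Sect. 7.

## 2 Preliminaries

For a finite set $X$, let $\Delta_X$ be the set of distributions on $X$ and let $\langle\cdot,\cdot\rangle$ be the inner product on $\mathbb R^X$. We identify $x\in X$ with the point mass at $x$. The relative interior of a convex set $C$ is $\operatorname{ri}C$. "For small $\varepsilon$" means for all $\varepsilon$ in some interval $(0,\varepsilon_0)$.

### 2.1 Markov Decision Processes

An MDP $(S,s_I,A,P,R,\gamma)$ has $n=|S|$ states, an initial distribution $s_I\in\Delta_S$, finitely many actions $A$, a transition function $P\colon S\times A\to\Delta_S$, rewards $R(s,a)$, and a discount factor $\gamma\in(0,1)$. The available actions may depend on the state, which we suppress in the notation.

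Unless it is called history-dependent, a *policy* is a map $\pi\colon S\to\Delta_A$. Its value and expected return are
$$V^\pi_P(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad \rho^\pi_P=\langle s_I,V^\pi_P\rangle .$$

### 2.2 Robust Markov Decision Processes

An RMDP replaces $P$ by an *uncertainty set* $\mathcal P$. One element of $\mathcal P$ governs the entire run.

**Assumption 1.** The set $\mathcal P=\prod_s\mathcal P_s$ is *$s$-rectangular*, and each $\mathcal P_s\subseteq(\Delta_S)^A$ is nonempty, compact and convex.

This assumption holds everywhere except in Theorem 4. We write $P_s$ for the component of $P$ at $s$, and $p$ for a general element of $\mathcal P_s$. The set is *$(s,a)$-rectangular* if, in addition, $\mathcal P_s=\prod_a\mathcal P_{s,a}$.

A policy is *optimal robust* if it maximizes $\min_{P\in\mathcal P}\rho^\pi_P$. The optimal robust value $V^\star$ is the unique solution of
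$$V^\star(s)=\max_{q\in\Delta_A}\min_{p\in\mathcal P_s}\sum_aq(a)\big[R(s,a)+\gamma\langle p(a),V^\star\rangle\big]\tag{1}$$
(Wiesemann, Kuhn, and Rustem 2013). By the minimax theorem, the maximum and minimum can be exchanged.

## 3 Best-Effort Policies in RMDPs

### 3.1 Dominance and Uniformly ORBE Policies

**Definition 1 (Abate et al. 2026).** A policy $\sigma$ *dominates* $\pi$ if $\rho^\sigma_P\ge\rho^\pi_P$ for all $P\in\mathcal P$. It does so *strictly* if one of these inequalities is strict. A policy is *best-effort* if no policy strictly dominates it, and *ORBE* if it is also optimal robust.

These notions depend on $s_I$. We aim to remove that dependence, as is possible for optimal policies of MDPs.

**Definition 2.** A policy is *uniformly ORBE* if it is ORBE for every $s_I\in\Delta_S$.

### 3.2 The Two-Point Criterion Does Not Imply Best-Effort

Theorem 3 ("Computing ORBE policies") of Abate et al. takes distinct $P^{(1)},P^{(2)}\in\mathcal P$. In each state, the line through them must meet $\operatorname{ri}\mathcal P_s$ or contain $\mathcal P_s$. Among the optimal robust policies, one maximizes the return at $P^{(1)}$ and then at $P^{(2)}$. For each state $s$, one then compares the derivatives of the value at $s$ as $P_s$ moves along the line, at both points. The theorem asserts that every policy that is extremal in all these comparisons is ORBE. The following example shows that this fails as stated.

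**Example 1.** Take states $s_0,\dots,s_4,z$, initial state $s_0$, and independent parameters $x,y\in[0,1]$.

| State | Transitions |
|---|---|
| $s_0$ | action $a$ leads to $s_1$, and action $b$ to $s_2$ |
| $s_1$ | to $s_3$ with probability $x$, otherwise to $z$ |
| $s_2$ | to $s_3$ |
| $s_3$ | to $s_4$ with probability $y$, otherwise to $z$ |
| $s_4$, $z$ | to $z$ |

The reward is $1$ in $s_4$ and $0$ elsewhere. Playing $a$ with probability $\theta$ gives the return
$$\gamma^3y\,(\theta x+1-\theta).$$
All policies are optimal robust, and $\theta=0$ strictly dominates every other policy.

Let $P^{(1)}$ and $P^{(2)}$ be given by $(x,y)=(0,0)$ and $(1,1)$. They are a worst and a best case for every policy, so the algorithm of Abate et al. may choose them. The line through them contains each $\mathcal P_s$, and all policies have equal returns at both points. The derivatives also agree: the values at $s_1$ and $s_3$ do not depend on $\theta$, and in the other states the direction is zero. Hence the criterion accepts every $\theta$.

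### 3.3 Problem Statement

**Problem 1.** Given an RMDP that satisfies Assumption 1, compute a uniformly ORBE policy.

A solution also solves the problem of Abate et al. for this RMDP, in which $s_I$ is fixed.

**Remark 1.** Proofs that are not given in the main text appear in Appendix A.

## 4 Representation by Bellman Residuals

We compare policies through a common reference vector $W\in\mathbb R^S$.

**Definition 3 (Residual).** For $q\in\Delta_A$ and $p\in\mathcal P_s$, let
$$H_s(q,p;W)=\sum_aq(a)\big[R(s,a)+\gamma\langle p(a),W\rangle-W(s)\big].$$

The residual is affine in each argument. A vector $W$ equals $V^\pi_P$ exactly when $H_s(\pi(s),P_s;W)=0$ for all $s$.

For a possibly history-dependent policy $\sigma$, put $d^\sigma_P(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$ and $d^\sigma_P(s)=\sum_ad^\sigma_P(s,a)$. The identity in the next lemma is standard.

**Lemma 1.** For every such $\sigma$, every $P\in\mathcal P$ and every $W$,
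$$\rho^\sigma_P-\langle s_I,W\rangle=\sum_{s,a}d^\sigma_P(s,a)\,H_s(a,P_s;W).\tag{2}$$
Moreover, if $d^\sigma_Q(s,a)=0$ for some $Q\in\operatorname{ri}\mathcal P$, then $d^\sigma_P(s,a)=0$ for all $P\in\mathcal P$.

For stationary $\sigma$, the right side of (2) is $\sum_sd^\sigma_P(s)H_s(\sigma(s),P_s;W)$.

Write $h^0_s(q,p)=H_s(q,p;V^\star)$. The optimal choices of the two players in (1) form the nonempty compact convex sets
$$D_s=\{q: h^0_s(q,p)\ge0\ \ \forall p\in\mathcal P_s\},\qquad C_s=\{p: h^0_s(q,p)\le0\ \ \forall q\in\Delta_A\}.$$
By (2), a policy in $\prod_sD_s$ always earns at least $\langle s_I,V^\star\rangle$, and no policy earns more under $P\in\prod_sC_s$. So *every policy in $\prod_sD_s$ is optimal robust for every $s_I$*, even among history-dependent policies.

Below, $f\equiv0$ means that $f$ vanishes on all of $\mathcal P_s$.

**Lemma 2 (Two kinds of states).** If $C_s$ meets $\operatorname{ri}\mathcal P_s$, then $D_s=\{q:h^0_s(q,\cdot)\equiv0\}$. Otherwise, some $q\in D_s$ satisfies $h^0_s(q,p)>0$ for all $p\in\operatorname{ri}\mathcal P_s$.

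## 5 Finding Uniformly ORBE Policies

### 5.1 Certifying Best-Effort Policies

We begin with a sufficient condition that treats one state and one action distribution at a time.

**Definition 4.** Fix a policy $\pi$ and a state $s$. A distribution $q\in\Delta_A$ is *neutral* at $s$ if
$$H_s(q,P_s;V^\pi_P)=0\quad\text{for all }P\in\mathcal P.$$
It is *separated* at $(s,W)$ if some $p\in\operatorname{ri}\mathcal P_s$ satisfies
$$H_s(q,p;W)<0\le H_s(\pi(s),p;W).\tag{3}$$

Switching to a neutral distribution never changes the value. A separated distribution is worse than $\pi(s)$ for some local transition probabilities, when the future is valued by $W$.

**Theorem 1 (Certificate).** Let $\pi$ be a policy. For small $\varepsilon$, let $Q^\varepsilon\in\operatorname{ri}\mathcal P$ and $W^\varepsilon=V^\pi_{Q^\varepsilon}$. Suppose that, for every $s$, each $q\in\Delta_A$ is neutral at $s$ or is separated at $(s,W^\varepsilon)$ for small $\varepsilon$. The threshold on $\varepsilon$ may depend on $s$ and $q$. Then $\pi$ is best-effort for every $s_I$.

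*Proof.* Fix $s_I$ and let $\sigma$ dominate $\pi$. Let $B$ be the set of states at which $\sigma(s)$ is not neutral. Since $B$ is finite, there is one $\varepsilon$ for which $\sigma(s)$ is separated at $(s,W^\varepsilon)$ for all $s\in B$. Let $Q_s$ be a separating point for $s\in B$, and let $Q_s=Q^\varepsilon_s$ otherwise. By rectangularity, $Q\in\operatorname{ri}\mathcal P$.

At $(Q,W^\varepsilon)$, the residuals of $\pi$ are nonnegative. Those of $\sigma$ are negative on $B$. They are zero outside $B$, by neutrality applied to $Q^\varepsilon$. Hence (2) and dominance give
$$0\le\rho^\pi_Q-\langle s_I,W^\varepsilon\rangle\le\rho^\sigma_Q-\langle s_I,W^\varepsilon\rangle=\sum_{s\in B}d^\sigma_Q(s)H_s(\sigma(s),Q_s;W^\varepsilon).$$
So $d^\sigma_Q$ vanishes on $B$, and by Lemma 1 so does $d^\sigma_P$ for every $P$. Now (2) with $W=V^\pi_P$ yields $\rho^\sigma_P=\rho^\pi_P$. The dominance is therefore not strict. ∎

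### 5.2 Algorithm

We construct $W^\varepsilon$ as a perturbation of $V^\star$ in directions $W_1,W_2,\dots$. Direction $k\ge1$ contributes the following term to the residual:
$$h^k_s(q,p)=\sum_aq(a)\big[\gamma\langle p(a),W_k\rangle-W_k(s)\big].$$

**Choosing the directions.** Algorithm 1 maintains candidate sets $K_s\subseteq D_s$ and a set $U$ of *free* states. In a free state, we prescribe the perturbed value and later realize it by a point between two elements $p^-_s,p^+_s$ of $\mathcal P_s$. In the other states, we retain only candidates whose residual is identically zero. A state becomes free when no such candidate would remain.

Each round marks one free state. Round $k$ solves
$$W_k(s)=\begin{cases}0&s\in U\text{ marked},\\ 1&s\in U\text{ unmarked},\ k=1,\\ -1&s\in U\text{ unmarked},\ k\ge2,\\ \displaystyle\max_{q\in K_s}\gamma\sum_aq(a)\langle p^+_s(a),W_k\rangle&s\notin U.\end{cases}\tag{4}$$
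This is the Bellman equation of an MDP with known transitions, action sets $K_s$ and terminal states $U$. By contraction, it has a unique solution, and $\|W_k\|_\infty\le1$.

**Choosing the policy.** Let $m$ be the total number of rounds. Define
$$e_k=k(2m^2+1-k),\qquad W^\varepsilon=V^\star+\sum_{k=1}^m\varepsilon^{e_k}W_k.\tag{5}$$
In a free state $s$, we rank the candidates by the ratio
$$r_q(\varepsilon)=\frac{H_s(q,p^+_s;W^\varepsilon)}{-H_s(q,p^-_s;W^\varepsilon)}.\tag{6}$$
The largest ratio belongs to the candidate whose residual reaches zero first on the way from $p^-_s$ to $p^+_s$. Call $q^\star\in K_s$ an *eventual maximizer* if, for each $q\in K_s$, we have $r_{q^\star}(\varepsilon)\ge r_q(\varepsilon)$ for small $\varepsilon$. One is found by comparing power series, so $\varepsilon$ never needs a numerical value.

---

**Algorithm 1: Computing a uniformly ORBE policy**

*Input:* an RMDP satisfying Assumption 1, and its value $V^\star$.

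1. For each $s$, set $K_s\gets D_s$ and choose $c_s\in C_s$, in $\operatorname{ri}\mathcal P_s$ if possible.
2. Set $U\gets\{s:c_s\notin\operatorname{ri}\mathcal P_s\}$, with all states unmarked.
   - For $s\in U$, set $\ell_s\gets0$ and $p^-_s\gets c_s$, and choose $p^+_s\in\operatorname{ri}\mathcal P_s$.
   - For $s\notin U$, set $p^+_s\gets c_s$.
3. For $k=1,2,\dots$, while $U$ has an unmarked state:
   - Solve (4), and then mark one unmarked state $u_k\in U$.
   - For each $s\notin U$, let $K'=\{q\in K_s:h^k_s(q,\cdot)\equiv0\}$.
     - If $K'\ne\emptyset$, set $K_s\gets K'$.
     - Otherwise, add $s$ to $U$ unmarked, set $\ell_s\gets k$, and choose $p^-_s\in\arg\min_{p\in\mathcal P_s}\max_{q\in K_s}h^k_s(q,p)$.
4. For $s\in U$, let $\pi(s)$ be an eventual maximizer of (6). For $s\notin U$, choose any $\pi(s)\in K_s$. Return $\pi$.

---

By a *local program* we mean a convex program over the action distributions or the uncertainty set of a single state.

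**Theorem 2 (Computing uniformly ORBE policies).** Every RMDP satisfying Assumption 1 has a uniformly ORBE policy, and Algorithm 1 returns one however its choices are made. Given $V^\star$, the algorithm solves at most $n$ MDPs of the form (4), each by one linear program, and $O(n^3+n^2|A|)$ local programs. If the sets $\mathcal P_s$ are polytopes, the local programs are linear programs.

**Example 2.** In Example 1, $V^\star$ is $1$ at $s_4$ and $0$ elsewhere. Initially only $s_3$ is free, since $h^0_{s_3}=\gamma y$ forces $y=0$ in $C_{s_3}$. Choose $x=1/2$ for $c_{s_1}$. Round 1 gives $W_1(s_1)=\gamma/2$ and $W_1(s_2)=\gamma$, so $K_{s_0}$ shrinks to $\{b\}$. State $s_1$ becomes free because $h^1_{s_1}=\gamma(x-1/2)$. After round 2, the algorithm returns the policy $\theta=0$.

**Complexity.** Computing $V^\star$ is the only robust dynamic program that is needed. Like the algorithm of Abate et al., Algorithm 1 detects ties exactly, and Theorem 2 counts exact solutions of subproblems. We claim no bound on bit complexity for general $s$-rectangular sets. There, even rational data can force an irrational optimal robust policy (Zhong and Ye 2026).

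### 5.3 Stronger Guarantees Under $(s,a)$-Rectangularity

A history-dependent policy can learn about $P$ during the run. Under $(s,a)$-rectangularity, even this does not suffice to dominate our policy strictly.

For the running time, we use Theorem 16 of Suilen and Pérez (2026). It computes $V^\star$ exactly in deterministic polynomial time when each $\mathcal P_{s,a}$ is a polytope given by rational inequalities, with rational rewards and discount factor encoded in binary.

**Theorem 3.** Let $\mathcal P$ be $(s,a)$-rectangular.

1. Algorithm 1 can return a deterministic policy $\pi$. For every $s_I$, this policy is optimal robust, and no randomized history-dependent policy strictly dominates it.
2. For rational polytopic input as above, such a policy can be computed in deterministic polynomial time, with $\gamma$ part of the input.

In particular, ORBE policies for interval MDPs can be computed in polynomial time.

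## 6 Limits of the Guarantees

### 6.1 Nonconvex Uncertainty Sets

Replacing each $\mathcal P_s$ by its convex hull leaves (1) unchanged. For best-effort policies, convexity does matter.

**Theorem 4.** Consider RMDPs with $\gamma=1/2$ in which one state-action pair has two possible successor distributions and all other transitions are known. Computing a best-effort policy for a given initial state is NP-hard in this class, and so is computing an ORBE policy. Some RMDPs in the class have no uniformly ORBE policy.

If the two distributions are replaced by the segment between them, Theorem 3 applies and the problem takes polynomial time.

### 6.2 History-Dependent Competitors

The guarantee against history-dependent policies does not extend to $s$-rectangular sets, even if $\pi$ may randomize.

**Example 3.** In the initial state, action $a$ wins with probability $x\in[0,1]$ and action $b$ wins with probability $1-x$. A win leads to a state with reward $1$, and a loss to a state with reward $0$. Both states return to the initial state. The only optimal robust stationary policy is uniform, and it wins each play with probability $1/2$.

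Modify only the second play: repeat the first action if it won, and switch otherwise. This play wins with probability $x^2+(1-x)^2\ge1/2$, with equality only at $x=1/2$. The modified policy strictly dominates the uniform one.

## 7 Related Work

The closest work is that of Abate et al. (2026), to whom the ORBE criterion and the problem of computing such policies are due. They build on best-effort strategies in games and synthesis (Faella 2009; Aminof et al. 2023).

In robust optimization, the corresponding notion is the Pareto robust optimality of Iancu and Trichakis (2014), which Bertsimas et al. (2020) extend to two-stage problems. For objectives that are linear in the uncertainty, Iancu and Trichakis optimize over the robust optima at one relative interior scenario. Our use of relative interiors comes from their idea. Their argument does not apply directly, since $\rho^\pi_P$ is nonlinear in $P$.

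Perturbing an opponent's choices goes back to Selten (1975). Thuijsman, Tijs, and Vrieze (1991) prove that trembling-hand perfect equilibria exist in finite discounted stochastic games. Miltersen and Sørensen (2010) use a symbolic perturbation to compute refined equilibria in game trees. The lexicographic comparison of series coefficients follows Miller and Veinott (1969), who perturb the discount factor. Our construction perturbs the value function, which turns the exclusion of all dominating policies into conditions on single states.

Suilen and Pérez (2026) and Zhong and Ye (2026) study the complexity of computing optimal robust values and policies. Their algorithms can supply the input $V^\star$ of Algorithm 1. Engelen et al. (2026) prove that policy comparison with a threshold is coNP-hard already for acyclic $(s,a)$-rectangular RMDPs. Theorem 3 shows that finding an undominated optimal robust policy is nevertheless tractable.

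## 8 Conclusion

Every compact convex $s$-rectangular RMDP has a policy that is optimal robust and best-effort from all initial distributions. It can be obtained from the robust value through at most $|S|$ MDPs and polynomially many local programs. For $(s,a)$-rectangular polytopes, this gives a polynomial-time algorithm. It remains open which guarantees survive when $V^\star$ is known only approximately, and we have not evaluated the algorithm experimentally.

## A Proofs

We use three standard facts about a nonempty convex set $C$ in finite dimension (Rockafellar 1970, Sect. 6 and Theorem 20.2).

- **(F1)** If $c\in\operatorname{ri}C$, $c'\in C$ and $0\le\lambda<1$, then $(1-\lambda)c+\lambda c'\in\operatorname{ri}C$. In particular, $\operatorname{ri}C$ is dense in $C$. Relative interiors commute with finite products and affine images.
- **(F2)** An affine function that is nonnegative on $C$ is either zero on $C$ or positive on $\operatorname{ri}C$. Hence an affine function that is nonpositive at a point of $\operatorname{ri}C$ is either zero on $C$ or negative somewhere in $\operatorname{ri}C$.
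- **(F3)** If a nonempty polyhedron is disjoint from $\operatorname{ri}C$, then it is separated from $C$ by a hyperplane that does not contain $C$.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The right side of (2) equals
$$\mathbb E\sum_t\gamma^t\big[R(s_t,a_t)+\gamma W(s_{t+1})-W(s_t)\big],$$
which telescopes to the left side. By (F2), a transition probability that vanishes at $Q\in\operatorname{ri}\mathcal P$ vanishes throughout $\mathcal P$. So every finite history with positive probability under $(\sigma,P)$ also has positive probability under $(\sigma,Q)$. ∎

*Proof of Lemma 2.* If $c\in C_s\cap\operatorname{ri}\mathcal P_s$ and $q\in D_s$, then $h^0_s(q,\cdot)$ is nonnegative and vanishes at $c$. The first claim follows from (F2).

Otherwise, let $Y=\{(h^0_s(a,p))_{a\in A}:p\in\mathcal P_s\}$. By (F1), $\operatorname{ri}Y$ misses the nonpositive orthant. By (F3), there are $q\ne0$ and $b$ with $\langle q,z\rangle\le b\le\langle q,y\rangle$ for all $z\le0$ and $y\in Y$, where the second inequality is strict for some $y$. The first inequality forces $q\ge0$ and $b\ge0$. After normalization, $q\in D_s$ and $h^0_s(q,\cdot)\not\equiv0$. Now apply (F2). ∎

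### A.2 Properties of the Construction

Each round marks a new state, so Algorithm 1 stops after $m=|U|\le n$ rounds. From here on, $U$ and $K_s$ denote the final sets unless stated otherwise, and we put $\ell_s=m+1$ for $s\notin U$. Every $K_s$ is nonempty, compact and convex, and every $p^+_s$ lies in $\operatorname{ri}\mathcal P_s$. We abbreviate
$$H^\varepsilon_s(q,p)=H_s(q,p;W^\varepsilon)=\sum_{k=0}^m\varepsilon^{e_k}h^k_s(q,p).$$

The exponents $e_0=0,e_1,\dots,e_m$ have two properties.

- **(E1)** The gaps $\eta_k=e_{k+1}-e_k=2m^2-2k$, for $0\le k<m$, are positive and decrease by $2$ at each step.
- **(E2)** The sums $e_i+e_j$ with $0\le i\le j\le m$ are distinct, that is, the exponents form a Sidon set.

To see (E2), write $e_i+e_j=(2m^2+1)(i+j)-(i^2+j^2)$. Since $0\le i^2+j^2\le2m^2$, this number determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$.

**Lemma 3 (Invariants).**

(a) The restrictions of $W_1,\dots,W_m$ to $U$ form a basis of $\mathbb R^U$.

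(b) If $\ell_s\ge1$, then $K_s=\{q:h^j_s(q,\cdot)\equiv0\text{ for all }j<\ell_s\}$. If moreover $q\notin K_s$, and $j$ is the least index with $h^j_s(q,\cdot)\not\equiv0$, then $h^j_s(q,p^+_s)\le0$.

(c) If $s\in U$, then $\ell_s<m$. On all of $\Delta_A\times\mathcal P_s$, we then have $h^1_s\le-(1-\gamma)$ if $\ell_s=0$, and $h^{\ell_s+1}_s\ge1-\gamma$ if $\ell_s\ge1$.

(d) If $s\in U$ and $\ell=\ell_s\ge1$, then
$$\max_{q\in K_s}h^\ell_s(q,p^-_s)<0=\max_{q\in K_s}h^\ell_s(q,p^+_s).$$

*Proof.* (a) We have $U=\{u_1,\dots,u_m\}$, with $W_k(u_j)=0$ for $j<k$ and $W_k(u_k)=\pm1$. The restrictions thus form a nonsingular triangular matrix.

(b) The formula for $K_s$ follows from Lemma 2 and the updates in Step 3. For $j=0$, the inequality holds because $p^+_s\in C_s$. For $j\ge1$, the distribution $q$ was still a candidate at the start of round $j$, and $s$ was not free. The inequality then follows from (4).

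(c) The state $s$ is free and unmarked after round $\ell_s$, or after Step 2 if $\ell_s=0$. So round $\ell_s+1$ takes place. It sets $W_{\ell_s+1}(s)$ to $1$ if $\ell_s=0$, and to $-1$ otherwise. The bounds follow from $\|W_{\ell_s+1}\|_\infty\le1$.

(d) The set $K_s$ does not change from the start of round $\ell$ onward, so the equality is (4). No $q\in K_s$ has $h^\ell_s(q,\cdot)\equiv0$. By (F2), $\min_ph^\ell_s(q,p)<0$ for each $q\in K_s$. By compactness, the maximum of these minima is negative. The minimax theorem and the choice of $p^-_s$ give the inequality. ∎

**Lemma 4 (Eventual maximizers).** Let $s\in U$. Each $q\in K_s$ satisfies $H^\varepsilon_s(q,p^-_s)<0$ for small $\varepsilon$. An eventual maximizer exists and can be found with at most $(m+1)(m+2)/2$ local programs. Every eventual maximizer $q^\star$ satisfies $H^\varepsilon_s(q^\star,p^+_s)>0$ for small $\varepsilon$.

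*Proof.* Let $e=e_{\max(\ell_s,1)}$. For $q\in K_s$, we can write
$$H^\varepsilon_s(q,p^+_s)=\alpha_q(\varepsilon),\qquad -H^\varepsilon_s(q,p^-_s)=\varepsilon^e\beta_q(\varepsilon),$$
where $\alpha_q,\beta_q$ are polynomials whose coefficients $\alpha_{q,i},\beta_{q,i}$ are linear in $q$, and $\beta_{q,0}>0$. For $\ell_s\ge1$, this follows from Lemma 3(b,d). For $\ell_s=0$, it follows from Lemma 3(c), because $q\in D_s$ and $p^-_s\in C_s$ give $h^0_s(q,p^-_s)=0$. This proves the first claim.

Expand $\varepsilon^er_q(\varepsilon)=\alpha_q/\beta_q=\sum_it_i(q)\varepsilon^i$ near zero. Then
$$t_i(q)=\frac{\alpha_{q,i}-\sum_{j<i}t_j(q)\beta_{q,i-j}}{\beta_{q,0}}.$$
On a compact convex subset of $K_s$ where $t_0,\dots,t_{i-1}$ are constant, $t_i$ is a ratio of linear functions with positive denominator. Maximizing it is a convex program after the substitution of Charnes and Cooper (1962). The maximizers form a nonempty face of that subset, cut out by one linear equation.

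The polynomial $\alpha_q\beta_{q'}-\alpha_{q'}\beta_q$ has exponents only in the set $I$ of nonnegative numbers of the form $e_i+e_j-e$. Since $\beta_{q,0}\beta_{q',0}>0$, two different series first differ at an index in $I$.

Go through $I$ in increasing order, and at index $i$ keep only the maximizers of $t_i$. Before this step, the remaining candidates agree at all earlier indices in $I$, and hence at all earlier indices. So each step is a program of the kind just described. The final candidates share one series, which is lexicographically larger than that of every discarded candidate. They are therefore eventual maximizers. The count follows from $|I|\le(m+1)(m+2)/2$.

For the last claim, it suffices to find one $q\in K_s$ with $\alpha_q(\varepsilon)>0$ for small $\varepsilon$. If $\ell_s=0$, Lemma 2 provides it. If $\ell=\ell_s\ge1$, Lemma 3(d) provides $q$ with $h^\ell_s(q,p^+_s)=0$. By Lemma 3(b,c), the lowest nonzero coefficient of $\alpha_q$ is then $h^{\ell+1}_s(q,p^+_s)>0$. ∎

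Let $\pi$ be the returned policy, and put $\mathcal W=V^\star+\operatorname{span}(W_1,\dots,W_m)$. Lemma 3(b) gives
$$H_s(q,p;W)=0\qquad\text{for all }s\notin U,\ q\in K_s,\ p\in\mathcal P_s,\ W\in\mathcal W.\tag{7}$$

**Lemma 5 (Value functions of $\pi$).**

(a) $V^\pi_P\in\mathcal W$ for every $P\in\mathcal P$.

(b) For small $\varepsilon$, there is $Q^\varepsilon\in\operatorname{ri}\mathcal P$ with $V^\pi_{Q^\varepsilon}=W^\varepsilon$. It can be chosen so that, for each $s\in U$ and $q\in K_s$, we have $H^\varepsilon_s(q,Q^\varepsilon_s)\le0$ for small $\varepsilon$.

*Proof.* (a) By Lemma 3(a), some $W\in\mathcal W$ agrees with $V^\pi_P$ on $U$. Let $X=V^\pi_P-W$. For $s\notin U$, (7) gives $X(s)=\gamma\sum_a\pi(s)(a)\langle P_s(a),X\rangle$. Thus $\|X\|_\infty\le\gamma\|X\|_\infty$, so $X=0$.

(b) For $s\notin U$, let $Q^\varepsilon_s=p^+_s$. For $s\in U$, let $f=H^\varepsilon_s(\pi(s),\cdot)$. By Lemma 4, $f(p^-_s)<0<f(p^+_s)$ for small $\varepsilon$. So $f$ vanishes at
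$$Q^\varepsilon_s=\frac{f(p^+_s)\,p^-_s-f(p^-_s)\,p^+_s}{f(p^+_s)-f(p^-_s)},$$
which lies in $\operatorname{ri}\mathcal P_s$ by (F1). Together with (7), this shows that all residuals of $\pi$ vanish at $(Q^\varepsilon,W^\varepsilon)$. Hence $V^\pi_{Q^\varepsilon}=W^\varepsilon$.

Finally, for $q\in K_s$ and $g=H^\varepsilon_s(q,\cdot)$,
$$g(Q^\varepsilon_s)=\frac{f(p^-_s)\,g(p^-_s)}{f(p^+_s)-f(p^-_s)}\,\big(r_q(\varepsilon)-r_{\pi(s)}(\varepsilon)\big).$$
For small $\varepsilon$, the first factor is positive and the second is nonpositive. ∎

### A.3 Proof of Theorem 2

**Correctness.** Since $\pi(s)\in K_s\subseteq D_s$, the policy $\pi$ is optimal robust for every $s_I$. It remains to verify the hypothesis of Theorem 1 for the family $Q^\varepsilon$ of Lemma 5. Fix $s$ and $q\in\Delta_A$. Write $q^\star=\pi(s)$, and drop the index $s$ from $H$, $h^k$, $p^\pm$ and $\ell$.

*Case 1: $q\in K_s$ and $s\notin U$.* By (7) and Lemma 5(a), $q$ is neutral.

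*Case 2: $q\in K_s$ and $s\in U$.* Suppose that $q$ fails to be separated along a sequence $\varepsilon\to0$. We show that $q$ is neutral.

Take a sufficiently small $\varepsilon$ in this sequence, and let $f=H^\varepsilon(q^\star,\cdot)$ and $g=H^\varepsilon(q,\cdot)$. The function $f$ changes sign, so its zero set is a hyperplane in the affine hull of $\mathcal P_s$. This hyperplane contains $Q^\varepsilon_s\in\operatorname{ri}\mathcal P_s$. Since (3) has no solution, $g$ is nonnegative on a neighborhood of $Q^\varepsilon_s$ in the hyperplane. But $g(Q^\varepsilon_s)\le0$ by Lemma 5(b). Thus $g$ vanishes on the hyperplane and is a scalar multiple of $f$.

For $p\in\mathcal P_s$, define
$$F_p(W)=H(q,p;W)\,H(q^\star,p^-;W)-H(q,p^-;W)\,H(q^\star,p;W).$$
We have shown that $F_p(W^\varepsilon)=0$ for infinitely many $\varepsilon$. Since $F_p$ has degree at most two, there are coefficients $\phi_{ij}$ with
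$$F_p\Big(V^\star+\sum_{k=1}^m\tau_kW_k\Big)=\sum_{0\le i\le j\le m}\phi_{ij}\tau_i\tau_j,\qquad \tau_0=1.$$
Substituting $\tau_k=\varepsilon^{e_k}$ gives a polynomial in $\varepsilon$ with infinitely many roots. By (E2), each $\phi_{ij}$ multiplies a different power of $\varepsilon$. So all $\phi_{ij}$ are zero, and $F_p$ vanishes on $\mathcal W$.

For $P\in\mathcal P$, take $p=P_s$ and $W=V^\pi_P$, which lies in $\mathcal W$ by Lemma 5(a). Since $H(q^\star,P_s;V^\pi_P)=0$, we obtain
$$H(q,P_s;V^\pi_P)\cdot H(q^\star,p^-;V^\pi_P)=0\qquad\text{for all }P\in\mathcal P.$$
Fix a small $\varepsilon$. The second factor is negative at $P=Q^\varepsilon$, by Lemma 4. Along the segment from $Q^\varepsilon$ to any point of $\mathcal P$, both factors are rational functions without poles. The first factor vanishes near $Q^\varepsilon$, and hence on the entire segment. So $q$ is neutral.

*Case 3: $q\notin K_s$ and $\ell=0$.* Here $K_s=D_s$. By (F1), some $p\in\operatorname{ri}\mathcal P_s$ has $h^0(q,p)<0$. If $h^0(q^\star,\cdot)\equiv0$, then Lemma 3(c) would give $H^\varepsilon(q^\star,p^+)<0$ for small $\varepsilon$, contrary to Lemma 4. Hence $h^0(q^\star,p)>0$ by (F2). Since $H^\varepsilon\to h^0$ as $\varepsilon\to0$, this $p$ satisfies (3) for small $\varepsilon$.

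*Case 4: $q\notin K_s$ and $\ell\ge1$.* Let $j<\ell$ be the least index with $h^j(q,\cdot)\not\equiv0$. By Lemma 3(b), $h^j(q,p^+)\le0$. By (F2), some $p'\in\operatorname{ri}\mathcal P_s$ has $h^j(q,p')<0$. If $s\notin U$, then $H^\varepsilon(q^\star,\cdot)\equiv0$ by (7), and $p'$ satisfies (3) for small $\varepsilon$.

Now let $s\in U$. Then $h^\ell(q^\star,p^+)=0$: this number is nonpositive by Lemma 3(d), and a negative value would contradict $H^\varepsilon(q^\star,p^+)>0$. Put
$$\delta=\varepsilon^{\eta_\ell+1},\qquad p_\varepsilon=(1-\delta)p^++\delta p'\in\operatorname{ri}\mathcal P_s.$$
By (E1), $\eta_j\ge\eta_\ell+2$. All $h^k$ are bounded, so
$$\varepsilon^{-e_j}H^\varepsilon(q,p_\varepsilon)=h^j(q,p_\varepsilon)+O(\varepsilon^{\eta_j})\le\varepsilon^{\eta_\ell+1}h^j(q,p')+O(\varepsilon^{\eta_\ell+2}).$$
This is negative for small $\varepsilon$. On the other hand,
$$\varepsilon^{-e_\ell}H^\varepsilon(q^\star,p_\varepsilon)=\delta\,h^\ell(q^\star,p')+\varepsilon^{\eta_\ell}h^{\ell+1}(q^\star,p_\varepsilon)+O(\varepsilon^{\eta_\ell+1}).$$
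By Lemma 3(c), this is at least $(1-\gamma)\varepsilon^{\eta_\ell}-O(\varepsilon^{\eta_\ell+1})$, which is positive for small $\varepsilon$. Hence $p_\varepsilon$ satisfies (3).

The four cases are exhaustive, so Theorem 1 shows that $\pi$ is uniformly ORBE.

**Number of subproblems.** For each state, we first find points of $\mathcal P_s$ that form an affine basis. Start with one point, and maintain the differences found so far together with linear functionals known to be constant on $\mathcal P_s$. Maximize and minimize a nonzero functional orthogonal to both collections. This yields a new independent difference or a new constant functional. So $O(n|A|)$ local programs per state suffice. The barycenter $p^\circ$ of the basis lies in $\operatorname{ri}\mathcal P_s$.

For Step 1, maximize $\lambda\in[0,1]$ subject to $c\in C_s$ and $c-\lambda p^\circ\in(1-\lambda)\mathcal P_s$. This program is convex. Its optimum is positive exactly when $C_s$ meets $\operatorname{ri}\mathcal P_s$, and an optimal $c$ serves as $c_s$.

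The condition $h^k_s(q,\cdot)\equiv0$ consists of one linear equation in $q$ per basis point. By Lemma 2, the current set $K_s$ is thus an explicit polytope as long as $s$ is not free. To solve (4), minimize $\sum_sW_k(s)$ with the last case relaxed to "$\ge$", and dualize the maxima over $K_s$. This is one linear program.

Each state needs at most $n$ feasibility tests for $K'$, one program for $p^-_s$, and $O(n^2)$ programs from Lemma 4. The total is $O(n^3+n^2|A|)$. If $\mathcal P_s$ is a polytope, all these programs become linear after dualizing the inner optimizations that define $D_s$ and $p^-_s$. ∎

### A.4 Proof of Theorem 3

**Determinism.** The function $h^k_s(a,p)$ depends on $p$ only through $p(a)$, and these components vary independently. Hence
$$\min_ph^0_s(q,p)=\sum_aq(a)\min_ph^0_s(a,p).$$
Each minimum on the right is nonpositive, so $D_s$ is a face of $\Delta_A$.

Suppose that $s$ is not free and $K_s$ is a face at the start of round $k$. If $q\in K_s$ and $h^k_s(q,\cdot)\equiv0$, then independence makes $h^k_s(a,\cdot)$ constant for each $a$ in the support of $q$. These constants are nonpositive by (4) and average to zero, so they all vanish. Thus $K'$ is empty or a face. The selection in Lemma 4 also passes from faces to faces. We may therefore take every $\pi(s)$ to be a single action.

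**History-dependent competitors.** By Sect. A.3, there is one small $\varepsilon$ such that every non-neutral action $a$ in every state $s$ has a separating point $p^{s,a}$. Define
$$Q_s(a)=\begin{cases}Q^\varepsilon_s(a)&\text{if $a$ is neutral at $s$,}\\ p^{s,a}(a)&\text{otherwise.}\end{cases}$$
Then $Q\in\operatorname{ri}\mathcal P$ by $(s,a)$-rectangularity and (F1). The residual $H_s(a,Q_s;W^\varepsilon)$ is zero for neutral actions and negative for all others. Since $\pi(s)$ is neutral, $V^\pi_Q=W^\varepsilon$.

Let a history-dependent policy $\sigma$ dominate $\pi$ for some $s_I$. By (2), $d^\sigma_Q(s,a)=0$ for every non-neutral pair. By Lemma 1, the same holds under every $P\in\mathcal P$. Applying (2) with $W=V^\pi_P$ gives $\rho^\sigma_P=\rho^\pi_P$, so the dominance is not strict.

**Running time.** The cited theorem of Suilen and Pérez computes $V^\star$ in polynomial time. The affine bases and the points $c_s$ and $p^+_s$ are then computed once, in polynomial time, by linear programming.

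Each $K_s$ is represented by a subset of the actions. So (4) is a finite MDP with transitions $p^+_s(a)$ and terminal values in $\{-1,0,1\}$. Its encoding length has a polynomial bound independent of $k$, and the same then holds for $W_k$. The updates of $K_s$ and the linear programs for $p^-_s$ therefore take polynomial time.

In Step 4, some action is an eventual maximizer, so it suffices to compare actions pairwise. Actions $a$ and $b$ are compared by the sign of the lowest nonzero coefficient of $\alpha_a\beta_b-\alpha_b\beta_a$, and they tie if this polynomial is zero. It has degree $O(n^3)$ and coefficients of polynomial length. ∎

### A.5 Proof of Theorem 4

We reduce from satisfiability of CNF formulas in which each clause is nonempty and has only positive or only negative literals, with clauses of both kinds present. This problem is NP-hard. Indeed, for each variable $v$ of an arbitrary CNF formula, replace $\neg v$ by a new variable $v'$ and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$.

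The RMDP has an initial state $u$, a state for each clause, a state for each variable, and an absorbing state $z$ with reward $0$.

- State $u$ has one action, with reward $0$. It leads to a uniformly random positive clause under $P^+$, and to a uniformly random negative clause under $P^-$.
- In a clause state, the agent selects a variable of that clause and moves to it. The reward is $8$ for a positive clause and $0$ for a negative one.
- In a variable state, action $\mathsf T$ earns $0$ and leads to $u$. Action $\mathsf F$ earns $1$ and leads to $z$.

Let $\mathcal P=\{P^+,P^-\}$ and $\gamma=1/2$. Under $P^+$, the optimal values are $32/7$ at $u$ and $16/7$ at each variable, and the only suboptimal action is $\mathsf F$. Under $P^-$, they are $1/4$ and $1$, and the only suboptimal action is $\mathsf T$. By (2), a policy is optimal from $u$ under both transition functions exactly when:

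- it plays $\mathsf T$ surely at every variable selected with positive probability in a positive clause; and
- it plays $\mathsf F$ surely at every variable selected with positive probability in a negative clause.

If the formula is satisfiable, such a policy exists: follow a satisfying assignment and select a true literal in each clause. This policy dominates all policies. Every best-effort policy $\pi$ must then also be optimal under both transition functions. Setting $v$ to true exactly when $\pi(v)(\mathsf T)>1/2$ therefore satisfies the formula. So we can decide satisfiability by computing one best-effort policy and checking this assignment. This proves both hardness claims.

Finally, the optimal robust value at each variable is $1$, and attaining it under $P^-$ requires playing $\mathsf F$ there surely. A policy that is optimal robust from all states thus plays $\mathsf F$ at every variable. It is not optimal from $u$ under $P^+$. For a satisfiable formula, it is therefore not best-effort from $u$, and no uniformly ORBE policy exists. ∎
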